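# Age of Information With Prioritized Streams Over Many Hops: How Many Servers Need a Buffer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge2$ Poisson streams with fixed rates and different priorities that cross a line of $L$ unit-rate exponential servers. The top stream preempts the others at every server. When all servers are bufferless and discard preempted packets, we show that the average Age of Information (AoI) of each lower stream is asymptotic to an explicit multiple of $L^{3/2}$. We then give buffers to $m$ freely chosen servers and let them handle the lower streams in any way. The smallest achievable age of these streams is $L+\Theta(L^{\alpha_m})$, uniformly in $m$, where $\alpha_m=\frac{1}{2(1-(2/3)^{m+1})}$. Thus one buffered server restores an age of $(1+o(1))L$, and $\log_{3/2}\ln L+O(1)$ are necessary and sufficient for $L+O(\sqrt L)$. For two streams and fixed $m$, we also find the exact leading constant. The optimal order is attained without feedback by retransmitting stored packets. Buffering only for later resume is much weaker. With $m$ such servers the age of the second stream exceeds $L$ by $\Omega(L^{3/2}/(m+1))$, although the excess is $\Theta(\sqrt L)$ when $m=L$.

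## I. Introduction

The Age of Information, introduced in [1], is the time elapsed since the freshest update known to a monitor was generated. In many monitoring systems, updates of unequal importance share the same resources, and critical data must pass as if the other traffic were absent. This leads to preemptive priorities, and to the question of what to do with the packets that are pushed aside.

This question has been studied for a single server. The authors of [2] found the average age when preempted packets are discarded. Streams with different queuing disciplines were treated in [3], lexicographically optimal scheduling in [5], and time-varying systems in [6]. The closest work is that of Maatouk, Assaad and Ephremides [4], who gave each stream a one-packet waiting room from which its service is later resumed. They computed the resulting ages and observed numerically that buffering lowers the total age only below an arrival rate $\lambda_{PASS}$.

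For multi-hop networks, preemptive last-generated first-served service is optimal for a single stream over exponential links [8]. On a line, each bufferless preemptive server adds exactly one mean service time to the age [7], so a single stream needs no buffers. Work on several streams has typically assumed a buffer for every flow at every node [9], or non-preemptive queues [10]. To our knowledge, the amount of buffering that prioritized streams need in a network has not been determined.

We determine it for a line of $L$ unit-rate exponential servers, with fixed Poisson arrival rates and a top stream that preempts all others everywhere. The results are as follows.

1. Without buffers, the additivity of [7] fails for every stream but the first. Their ages grow like $L^{3/2}$, with a constant that we compute (Theorem 1).
2. With $m$ buffered servers, the optimal age of the lower streams is $L+\Theta(L^{\alpha_m})$, where
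$$\alpha_m=\frac{1}{2\left(1-(2/3)^{m+1}\right)}=\frac32,\ \frac9{10},\ \frac{27}{38},\ \dots$$
The lower bound covers all placements and all policies at the buffered servers, even those that know the future. For two streams and fixed $m$, the constant is also found (Theorem 2).
3. The discipline of [4] achieves $L+\Theta(\sqrt L)$ when all servers use it. If the other servers are bufferless, it must be used at a constant fraction of the line to do so (Theorem 3). The optimal policy needs only about $\log_{3/2}\ln L$ servers.

We also locate, up to constants, the crossover $\lambda_{PASS}$ on long lines with equal rates $\lambda\ge1$ (Corollary 1).

The hybrid-system method of [4] would need exponentially many states here, so we view packets as coalescing random walks. The determinant and Pfaffian identities that we use are classical [11], [12], as is the exponent $3/2$ for three walks that avoid each other [13]. Their analogues for coalescing Brownian motions appear in [14].

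Section II gives the model, Section III the analysis, and Section IV some numerical values. Section V concludes.

## II. System Model

Streams $1,\dots,N$ generate packets according to independent Poisson processes of rates $\lambda_1,\dots,\lambda_N>0$. A smaller index means a higher priority, and $\Lambda_k=\lambda_1+\dots+\lambda_k$. Packets cross servers $1,\dots,L$, with $L\ge4$, and then reach the monitor. We call the output of server $j$ *level* $j$. The sources are level $0$.

Service times are exponential with mean one. Equivalently, each server has an independent rate-one Poisson process of *ticks*, and at each tick it forwards the packet in service, if any. We consider three kinds of server.

- An **NQ server** [2] holds one packet and always serves it. An arrival of equal or higher priority replaces this packet. Any other arrival to a busy server is discarded.
- A **WQ server** [4] holds one packet per stream and serves the one of highest priority. An arrival replaces the waiting or in-service packet of its own stream.
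- A **relay** treats stream 1 as the servers above do. It has unlimited memory. At each tick not used by stream 1, it may send a copy of any packet of streams $2,\dots,N$ that it has received, or send nothing. Its decisions may use any information, including the future.

A WQ server is one example of a relay. Another is the **repeater**. A repeater at position $a$ keeps the freshest packet of each stream $2,\dots,N$, even after sending it. Each of its ticks receives an independent mark, which equals each of $2,\dots,N-1$ with probability $1/(N\sqrt a)$ and equals $N$ otherwise. At a tick not used by stream 1, it sends a copy of the stored packet of the marked stream. In effect, it transmits the "fake updates" that serve as an accounting device in [4], [7].

The system has been running since time $-\infty$. If $U_k(t)$ is the largest time-stamp of stream $k$ received by the monitor by time $t$, then
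$$\Delta_k(t)=t-U_k(t),\qquad \overline\Delta_k=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\,\Delta_k(t)\,dt .$$
Lines made of NQ servers, WQ servers and repeaters are stationary, so for them $\overline\Delta_k=\mathbb E\Delta_k(0)$. In all cases $\mathbb E\Delta_1(t)=L+1/\lambda_1$ [7], and our interest is in $k\ge2$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend on $N$ and the arrival rates, but not on $L$ or on the number and positions of the relays. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$.

## III. Theoretical Analysis

### A. Preliminaries on the free flow

Let $f_j(t)$ be the first tick of server $j$ after time $t$. The *free flow* is the non-decreasing map $F_{a,b}=f_b\circ\dots\circ f_{a+1}$. A packet that is at level $a$ at time $t$ cannot reach level $b$ before $F_{a,b}(t)$. A packet of stream 1, or the packet that replaces it, arrives exactly then.

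For fixed $t$, the path $j\mapsto F_{a,a+j}(t)$ has independent unit exponential increments. By Doob's inequality, for every $p\ge2$,
$$\mathbb P\Big(\max_{j\le\ell}|F_{a,a+j}(t)-t-j|\ge R\sqrt\ell\Big)\le C_pR^{-p}.\tag{1}$$
Conditioning "on level $a$" means conditioning on the sources and on the ticks and marks of servers $1,\dots,a$ at all times. The map $F_{a,b}$ is independent of these.

Fix $F=F_{a,a+\ell}$. For $x<y<z$, put
$$\mathcal E=\{F(x)<F(y)<F(z)\},\qquad h=(y-x)(z-y)(z-x),$$
and define
$$q(v)=\frac2\pi\int_0^\infty\frac{\sin (vu)}{u(1+u^2)^{\ell}}\,du,\qquad \gamma_\ell=\frac1\pi\int_0^\infty\frac{u^2\,du}{(1+u^2)^{\ell}}\sim\frac1{4\sqrt\pi\,\ell^{3/2}}.$$

**Proposition 1.** *For $\ell\ge1$, $\mathbb P(F(x)<F(y))=q(y-x)\le C(y-x)\ell^{-1/2}$. For $\ell\ge3$,*
$$\gamma_\ell h\big(1-C(z-x)\ell^{-1/2}\big)\le\mathbb P(\mathcal E)\le\gamma_\ell h.\tag{2}$$
*If $\ell\ge3$ and $\mathcal E',h'$ correspond to a second triple with $z\le x'<y'<z'$, then*
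$$\mathbb P\big(\mathcal E,\ F(x')<F(y')\big)\le\frac{Ch\,(y'-x')}{\ell^{2}},\qquad\mathbb P(\mathcal E\cap\mathcal E')\le\frac{Chh'}{\ell^{3}}.\tag{3}$$
*Here $C$ is an absolute constant.*

*Proof.* One server maps $t_1<\dots<t_n$ to distinct points $s_1<\dots<s_n$ with density
$$\prod_ie^{-(s_i-t_i)}\,\mathbf 1\{t_1<s_1\le t_2<s_2\le\dots\le t_n<s_n\}=\det\big[e^{-(s_j-t_i)}\mathbf 1\{s_j>t_i\}\big].$$
An antisymmetric function vanishes when two arguments coincide. Expanding the determinant and iterating over the servers therefore gives, for every bounded antisymmetric $\varphi$,
$$\mathbb E\,\varphi(F(t_1),\dots,F(t_n))=\mathbb E\,\varphi(t_1+\Gamma_1,\dots,t_n+\Gamma_n),$$
where the $\Gamma_i$ are independent sums of $\ell$ unit exponentials.

Write $\sigma_{ij}=\operatorname{sgn}(t_j-t_i)$ and $q_{ij}=q(t_j-t_i)$. Taking $\varphi=\sigma_{12}$ and using Fourier inversion gives the two-point formula. Taking $\varphi=\sigma_{12}\sigma_{34}-\sigma_{13}\sigma_{24}+\sigma_{14}\sigma_{23}$ shows that four points stay distinct with probability $q_{12}q_{34}-q_{13}q_{24}+q_{14}q_{23}$. Let $M_{st}=\mathbf 1\{F(s)=F(t)\}$. By inclusion–exclusion, the four-point formula is equivalent to
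$$\operatorname{Cov}(M_{s_1s_2},M_{t_1t_2})=-\det[1-q(t_j-s_i)]_{i,j=1,2},\qquad s_1<s_2\le t_1<t_2.\tag{4}$$

Differentiating under the integral gives $\|q^{(i)}\|_\infty\le C\ell^{-i/2}$ for $i=1$, and also for $2\le i\le4$ when $\ell\ge3$. Since $\mathbf 1_{\mathcal E}=1-M_{xy}-M_{yz}+M_{xz}$,
$$\mathbb P(\mathcal E)=q(y-x)+q(z-y)-q(z-x)=-\int_0^{y-x}\!\!\int_0^{z-y}q''(s+t)\,dt\,ds .$$
Now (2) follows from $2\gamma_\ell v-Cv^2\ell^{-2}\le-q''(v)\le2\gamma_\ell v$ for $v\ge0$.

The same expansion of $\mathbf 1_{\mathcal E}$, with (4) and the multilinearity of the determinant, gives
$$\operatorname{Cov}(\mathbf 1_{\mathcal E},M_{t_1t_2})=\int_x^y\!\!\int_y^z\det[q'(t_j-s_i)]\,ds_2\,ds_1,$$
$$\operatorname{Cov}(\mathbf 1_{\mathcal E},\mathbf 1_{\mathcal E'})=-\int_x^y\!\!\int_y^z\!\!\int_{x'}^{y'}\!\!\int_{y'}^{z'}\det[q''(t_j-s_i)]\,dt_2\,dt_1\,ds_2\,ds_1 .$$
For any $C^2$ function $g$, subtracting one row and one column shows that
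$$|\det[g(t_j-s_i)]|\le(s_2-s_1)(t_2-t_1)\big(\|g\|_\infty\|g''\|_\infty+\|g'\|_\infty^2\big).$$
Taking $g=q'$ and $g=q''$, and adding the products of the marginal probabilities, proves (3). ∎

**Stretches.** A *stretch* is a run of NQ servers $a+1,\dots,a+\ell$. Its *clusters* are the maximal intervals on which $F_{a,a+\ell}$ is constant. Packets that enter in the same cluster compete, and each contest is won by the higher priority or, within a stream, by the later packet. A nonempty cluster therefore has exactly one *survivor*.

A stream-$k$ packet entering at time $y$ survives if and only if $\mathcal E$ holds, where $x$ is the previous entry time of a packet of higher priority and $z$ is the next entry time of a packet of equal or higher priority.

By counting the last point in each cluster, we see that the clusters hit by an independent Poisson process of rate $\Lambda$ have rate
$$r_\ell(\Lambda)=\Lambda\int_0^\infty\Lambda e^{-\Lambda v}q(v)\,dv=\frac2\pi\int_0^\infty\frac{du}{(1+u^2/\Lambda^2)(1+u^2)^{\ell}}.\tag{5}$$
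Fix $k\ge2$ and define
$$\theta(0,\ell)=r_\ell(\Lambda_k)-r_\ell(\Lambda_{k-1}),\qquad\beta_0=\Lambda_{k-1}^{-2}-\Lambda_k^{-2},$$
$$\theta(a,\ell)=r_\ell(1)-r_{a+\ell}(\lambda_1),\qquad\beta_a=a-1+\lambda_1^{-2}\qquad(a\ge1).$$
For $a=0$, $\theta$ is the rate of stream-$k$ survivors. For $a\ge1$, it is the rate of *clean* clusters, meaning those that contain a tick of server $a$ but no packet of stream 1. Whatever server $a$ does, stream $k$ can cross the stretch only in a clean cluster.

In the integral for $\theta(a,\ell)$ obtained from (5), the factor that multiplies $(1+u^2)^{-\ell}$ lies between $\beta_au^2(1-C(a+1)u^2)$ and $\beta_au^2$. Hence, for $\ell\ge3$,
$$\theta(a,\ell)\le2\gamma_\ell\beta_a,\qquad\text{and}\qquad\theta(a,\ell)\sim\frac{\beta_a}{2\sqrt\pi\,\ell^{3/2}}\ \text{ as }\ \frac{a+1}{\ell}\to0.\tag{6}$$

**Locality.** The *reduced time* of an event at level $j$ and time $t$ is $t-j$. Let $J=[u,v]$ be an interval of reduced times and let $w\ge1$. Consider the four free paths started at level 0 at times $u-5w$, $u-2w$, $v+2w$ and $v+5w$. We call $J$ *sealed* up to level $n$ if, in reduced time, each path stays within distance $w$ of its start up to that level. By (1), this fails with probability at most $C_p(\sqrt n/w)^p$.

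Take a stretch that ends by level $n$ and is fed by the sources or by a repeater. If $J$ is sealed, a packet entering during $J$ stays between the two inner paths. Its whole cluster thus lies strictly between the two outer paths. Any stream-1 packet found there has been between the outer paths since level 0.

Consequently, the sealing event and, on that event, the entry times and streams of the survivors entering during $J$ depend only on the arrivals, ticks and marks with reduced times in $[u-7w,v+7w]$. These data are independent for intervals $J$ that are at least $14w$ apart.

### B. The cost of a bufferless stretch

We first turn a bound on rates into a bound on age.

**Proposition 2.** *For any relays, any $k\ge2$ and any $t$, $\mathbb E\Delta_k(t)\ge L+c\sqrt L$. If stream $k$ can pass some level only at the points of a stationary point process of rate $\theta$, then also $\mathbb E\Delta_k(t)\ge L+c/\theta$.*

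*Proof.* Take $t=0$ and set $\tau_{L+1}=\tau'_{L+1}=0$. Let $\tau_j$ be the last tick of server $j$ before $\tau_{j+1}$, and let $\tau'_j$ be its last tick before $\min(\tau_j,\tau'_{j+1})$. A packet delivered by time 0 was generated before $\tau_1$, and $-\tau_1$ is a sum of $L$ unit exponentials. Hence $\mathbb E\Delta_k(0)\ge L+1/\lambda_k$ and $\mathbb E(L-\Delta_k(0))_+\le\sqrt L$.

The freshest delivered packets of streams 1 and $k$ used different ticks at every server. By backward induction, the later of their two ticks at server $j$ is at most $\tau_j$, and the earlier is at most $\tau_j'$. With $d_j=\tau_j-\tau_j'$, this gives
$$\Delta_1(0)+\Delta_k(0)\ge-2\tau_1+d_1.$$
Moreover $d_j=(d_{j+1}-e_j)_++e_j'$ for independent unit exponentials $e_j,e_j'$. So $\mathbb Ed_1\ge\mathbb E(\sum_j(e_j'-e_j))_+\ge c\sqrt L$, and $\mathbb E\Delta_k(0)\ge L+c\sqrt L-1/\lambda_1$. A convex combination with the bound $L+1/\lambda_k$ proves the first claim.

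For the second, let $j$ be the level in question and put $v=1/(12\theta)$. If $v<4\sqrt L$, the first claim suffices. Otherwise, suppose that $\Delta_k(0)\le L+v$. The freshest delivered packet passed level $j$ at a time $\xi$ with
$$F_{0,j}(-L-v)\le\xi,\qquad F_{j,L}(\xi)\le0.$$
By Chebyshev's inequality, outside an event of probability $2L/v^2$ this forces $\xi\in[j-L-2v,\,j-L+v]$. Thus $\mathbb P(\Delta_k(0)\le L+v)\le3v\theta+2L/v^2<1/2$, and $\mathbb E\Delta_k(0)-L\ge v/2-\sqrt L\ge v/4$. ∎

The next proposition gives the matching upper bound for one stretch.

**Proposition 3.** *Let servers $a+1,\dots,b-1$ form a stretch, where $a=0$ or server $a$ is a repeater. Put $\bar a=\max(a,1)$, $\ell=b-a-1$ and $D=b^{3/2}/\bar a$, and assume $b\ge5\bar a$. Fix $k\ge2$, $t$ and $R>0$. Except with probability $CR^{-2}$, some stream-$k$ packet enters the stretch after time $t$ and leaves it by time $t+\ell+RD$.*

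*Proof.* We may assume $R\ge1$. Note that $\ell\ge3b/5$ and $D\ge5\sqrt b$. Let $s=\varepsilon\sqrt{\bar a}$ for a small constant $\varepsilon$, and cut time into cells of length $3s$. A cell is *good* if no packet of higher priority enters during it and a stream-$k$ packet enters at some time $y$ in its middle third.

Each cell is good with probability at least $c$. This is clear for $a=0$. For $a\ge1$, it is enough that four independent events occur:

- no stream-1 packet reaches server $a$ during the cell or the preceding $s$ time units;
- server $a$ ticks during those $s$ time units;
- a tick marked $k$ falls in the middle third;
- no tick with a smaller mark falls in the cell.

Stream 1 reaches server $a$ at rate $r_{a-1}(\lambda_1)\le C/\sqrt a$, so for small $\varepsilon$ each event has probability at least $c$.

It follows that, with probability at least $c$, a window of length $D$ contains at least $cD/s$ good cells. Condition on level $a$ and suppose this holds. Choose one $y$ in each good cell, and let $Y$ count the triples $(y-s,y,y+s)$ for which $\mathcal E$ occurs. For small $\varepsilon$, (2) and (3) give
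$$\mathbb EY\ge cDs^2\ell^{-3/2}\ge c,\qquad\mathbb EY^2\le\mathbb EY+C(\mathbb EY)^2.$$
Thus $\mathbb P(Y>0)\ge c$. When $\mathcal E$ occurs, the cluster of $y$ lies inside its cell, so its survivor belongs to stream $k$. Every window of length $D$ therefore contains the entry of a stream-$k$ survivor with probability at least $c$.

Put $w=\sqrt R\,D$. The interval $[t,t+RD/2]$ contains $n=\lfloor\sqrt R/30\rfloor$ such windows at mutual distances at least $14w$. By locality, all of them fail with probability at most $(1-c)^n+nC_pR^{-p/2}\le CR^{-2}$. A survivor from any window leaves by time $F_{a,b-1}(t+RD/2)$. By (1), this exceeds $t+\ell+RD$ with probability at most $CR^{-2}$. ∎

For relays at positions $n_1<\dots<n_m$, we write
$$n_0=0,\quad n_{m+1}=L+1,\quad\ell_i=n_{i+1}-n_i-1,\quad\theta_i=\theta(n_i,\ell_i),\quad S=L^{\alpha_m}.$$
The exact constants will come from the following limit.

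**Proposition 4.** *Fix $m$ and $k\ge2$, and let $L\to\infty$. Suppose either that $m=0$, or that $N=2$ and the relays are repeaters at positions $n_i\asymp S^{2(1-(2/3)^i)}$. Let all other servers be NQ. Then*
$$\overline\Delta_k-L\sim\sum_{i=0}^m\frac1{\theta_i}.$$
*For $m=0$, $\theta_0\Delta_k(0)$ converges in law to a unit exponential.*

*Proof.* Constants here may depend on $m$ and on those in the hypothesis. We have $(n_i+1)/\ell_i\to0$, and (6) gives $\theta_i\asymp1/S$. By passing to subsequences, we may assume that each $S\theta_i$ converges.

Let $\Pi_i$ be the set of reduced entry times of the stream-$k$ survivors of stretch $i$. For $N=2$, a repeater sends stream 2 at every tick not used by stream 1. Hence $\Pi_i$ has rate exactly $\theta_i$ in all cases. We show that the sets $\Pi_i/S$ converge to independent Poisson processes.

Choose $1/2<\eta<\eta'<\alpha_m$, and put $w=L^\eta$ and $T=L^{\eta'}$. Cover reduced time by blocks of length $T$ separated by spaces of length $14w$, with $0$ at the center of a space. Let $Y_i$ be the number of points of $\Pi_i$ in one block.

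Let $G(t)$ be the length of the gap that covers $t$ between consecutive packets of streams $1,\dots,k-1$ at level $n_i$. Then $\|G(t)\|_p\le C_p\sqrt{n_i+1}$. For $i=0$ this is a property of the Poisson process. For $i\ge1$, apply (1) to stream-1 packets generated on either side of $t-n_i$.

Let $W$ be the sum of $h$ over the survival triples $(x,y,z)$ of the stream-$k$ packets entering in the block, and let $W'$ be the sum of $hG(y)$. The intervals $[y,z)$ are disjoint and $h\le G(y)^2(z-y)$. So $W$ is at most the integral of $G^2$ over the block plus the value of $G^3$ at its right end, and similarly for $W'$. Hence
$$\|W\|_2\le CT(n_i+1),\qquad\mathbb EW'\le CT(n_i+1)^{3/2}.$$

Use the second bound in (3) for two packets in different gaps. For two packets $y<y'$ in the same gap, survival of $y'$ requires $F(y')<F(z')$, and the first bound applies. This yields
$$\mathbb E\,Y_i(Y_i-1)\le C\ell_i^{-3}\,\mathbb EW^2+C\ell_i^{-2}\,\mathbb EW'=o(T/S).$$
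For $j<i$, the variable $Y_j$ is determined by level $n_i$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb P(Y_i>0,\,Y_j>0)\le\gamma_{\ell_i}\|W\|_2\,\mathbb P(Y_j>0)^{1/2}=o(T/S).$$
A block thus contains a single point, belonging to $\Pi_i$, with probability $(1+o(1))\theta_iT$. It contains two or more points with probability $o(T/S)$.

In any range of length $O(S)$, with probability tending to one, all blocks are sealed and no point falls in a space. By locality, the blocks become independent once the points of unsealed blocks are deleted. The Poisson limit for independent rare events now gives the claimed convergence.

A survivor that enters in a sealed block leaves within reduced time $3w$ of that block. Consider the monitor at time $L$, which is reduced time 0. With probability tending to one, its freshest packet is found by stepping back from 0 to the last point of $\Pi_m$, from there to the last point of $\Pi_{m-1}$, and so on down to $\Pi_0$. The distance covered is $\Delta_k(L)-L$. After division by $S$, it converges in law to a sum of independent exponentials with rates $\lim S\theta_i$.

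Applying Proposition 3 to the successive stretches, with slack $RS$ for each, gives $\mathbb P(\Delta_k(0)>L+(m+1)RS)\le CR^{-2}$. Also $\mathbb E(L-\Delta_k(0))_+\le\sqrt L=o(S)$. The means therefore converge. ∎

### C. The optimal average age

We start with the line that has no buffers.

**Theorem 1.** *If all servers are NQ, stream $k\ge2$ is delivered at rate exactly $r_L(\Lambda_k)-r_L(\Lambda_{k-1})$. For fixed arrival rates, as $L\to\infty$,*
$$\overline\Delta_k\sim2\sqrt\pi\,\frac{\Lambda_{k-1}^2\Lambda_k^2}{\Lambda_k^2-\Lambda_{k-1}^2}\,L^{3/2},$$
*and $\Delta_k(0)/\overline\Delta_k$ converges in law to a unit exponential.*

*Proof.* Combine (5), (6) and Proposition 4 with $m=0$. ∎

We can now state the main result.

**Theorem 2.** *Suppose that at most $m\ge0$ servers are relays and all others are NQ. There are constants $c,C$, depending only on $N$ and the arrival rates, such that the following holds.*

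*(a) For every placement, every policy at the relays and every $k\ge2$,*
$$\overline\Delta_k\ge L+cL^{\alpha_m}.$$

*(b) Some placement of at most $m$ repeaters gives, for all $k\ge2$ simultaneously,*
$$\overline\Delta_k\le L+CL^{\alpha_m}.$$

*(c) Let $N=2$, fix $m$ and the arrival rates, and put $p_j=\alpha_m(2/3)^j$ and $\beta_0=\lambda_1^{-2}-(\lambda_1+\lambda_2)^{-2}$. As $L\to\infty$, the minimum over all placements and policies satisfies*
$$\min\overline\Delta_2-L\sim\kappa_m\,\beta_0^{1/2-\alpha_m}L^{\alpha_m},\qquad\kappa_m=2\sqrt\pi\prod_{j=1}^{m+1}p_j^{-p_j}.$$

*Proof.* (a) Since $\alpha_m$ decreases in $m$, we may assume that there are exactly $m$ relays. Put $X=\overline\Delta_k-L$. Proposition 2 and (6) give $X\ge c\sqrt L$, and also $X\ge c\ell_i^{3/2}/(n_i+1)$ whenever $\ell_i\ge3$.

The first bound implies $n_i+1\le C(X(n_i+1))^{2/3}$. The second implies $\ell_i\le2+C(X(n_i+1))^{2/3}$. Together they give
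$$n_{i+1}+1\le\big(CX(n_i+1)\big)^{2/3},\qquad0\le i\le m.\tag{7}$$
Since $\sum_{j=1}^{m+1}(2/3)^j=1/\alpha_m$, iterating from $n_0=0$ yields $L\le(CX)^{1/\alpha_m}$.

(b) We place the repeaters backward from the monitor. Put $S_j=8S\,2^{-j}$ and
$$b_0=L+1,\qquad b_{j+1}=\lfloor b_j^{3/2}/S_j\rfloor .$$
If $b_{j+1}\ge5$, place a repeater there. Otherwise reset $b_{j+1}$ to $0$ and stop.

Since $S\ge\sqrt L$ and $\sqrt5>2$, induction gives $\sqrt{b_j}\le S_j/5$ and $b_{j+1}\le b_j/5$. Proposition 3 therefore applies to the stretch between $b_{j+1}$ and $b_j$, with $D\le5S_j$.

To count the repeaters, put $v_j=16b_j/S_j^2$. Then $v_{j+1}\le v_j^{3/2}$ and $v_0\le L^{1-2\alpha_m}$. If $m+1$ repeaters were placed, we would have
$$S^{-2}<v_{m+1}\le L^{(1-2\alpha_m)(3/2)^{m+1}}=S^{-2},$$
which is impossible.

Now fix a timetable that starts at time $-L-4RS$. Allow the stretch between $b_{j+1}$ and $b_j$ a time equal to its length plus a slack of $RS(3/4)^j$. The timetable ends by time 0, and a repeater always sends the freshest packet it has received. By Proposition 3,
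$$\mathbb P\big(\Delta_k(0)>L+4RS\big)\le\sum_{j\ge0}C\big(R(3/2)^j\big)^{-2}\le CR^{-2}.$$
Integrating over $R$ proves (b).

(c) For $N=2$ and a given placement, repeaters minimize $\Delta_2(t)$ on every sample path. Indeed, stream 2 can cross a stretch that follows a relay only in a clean cluster. A repeater uses the last tick of every clean cluster, and by induction along the line it holds the freshest packet that any policy could hold. When two relays are adjacent, or the last server is a relay, every tick not used by stream 1 plays the role of a clean cluster.

Consider an optimal placement. By (a) and (b), it uses exactly $m$ relays for large $L$, and $X\le CS$. By (7), each ratio $(n_{i+1}+1)^{3/2}/(n_i+1)$ is at most $CS$. The geometric mean of these ratios with weights $p_{m+1-i}$ equals $(L+2)^{\alpha_m}\ge S$. So each ratio has order $S$, and $n_i\asymp S^{2(1-(2/3)^i)}$ for $i\ge1$.

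Proposition 4 and (6) now give $X\sim2\sqrt\pi\sum_iD_i$, where $D_0=n_1^{3/2}/\beta_0$ and $D_i=n_{i+1}^{3/2}/n_i$ for $i\ge1$. The only constraint on these numbers, apart from rounding, is
$$\prod_{i=0}^mD_i^{\,p_{m+1-i}}=(L+1)^{\alpha_m}\beta_0^{1/2-\alpha_m}.$$
Since $\sum_jp_j=1$, the weighted arithmetic–geometric mean inequality bounds $\sum_iD_i$ from below by this product times $\prod_jp_j^{-p_j}$. Equality holds when $D_i$ is proportional to $p_{m+1-i}$. After rounding, the corresponding positions satisfy the hypothesis of Proposition 4, so the bound is attained asymptotically. ∎

Since $\alpha_m-\frac12=\alpha_m(2/3)^{m+1}$, an age of $L+O(\sqrt L)$ is achievable exactly when $m\ge\log_{3/2}\ln L-O(1)$. By Proposition 2, further buffers cannot improve this order.

### D. Buffering for resume

We now turn to lines made of NQ and WQ servers. We use three classical facts.

- *Garsia's lemma* [15]. If $\xi_1,\dots,\xi_n\ge0$ are adapted and $\mathbb E[\sum_{i\ge j}\xi_i\mid\mathcal F_j]\le\mathbb E[Y\mid\mathcal F_j]$ for all $j$, then $\|\sum_i\xi_i\|_p\le p\|Y\|_p$ for $p\ge1$.
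- *Reich's theorem* [16]. In a stationary first-come first-served (FCFS) tandem of unit-rate exponential servers with Poisson input of rate $\rho<1$, a packet's successive sojourn times are independent exponentials of rate $1-\rho$.
- *Sparre Andersen's theorem* [17]. A random walk with symmetric continuous steps stays non-positive for $n$ steps with probability $\binom{2n}{n}4^{-n}\le(n+1)^{-1/2}$.

A family of non-negative random variables is *tame* if, for each $p$, its $p$-th moments are uniformly bounded. A statement with a parameter $R$ holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_pR^{-p}$ for every $p$.

Fix a stream $k$, and call the packets of streams $1,\dots,k-1$ *high*. A *probe* is a fictitious packet that affects nothing. It leaves an NQ server at the next tick, and a WQ server at the next tick not used by a high packet. Let $\Phi_{a,b}(t)$ be the time at which a probe that is at level $a$ at time $t$ reaches level $b$. This map is non-decreasing, and real stream-$k$ packets follow it until they are replaced or discarded.

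A high packet *overtakes* a probe or a stream-$k$ packet if it arrives at a server while the latter is there. Once level with it or ahead of it, a high packet never falls behind, so it overtakes at most once.

The next proposition shows that replacement alone thins out every stream, however heavy the input.

**Proposition 5.** *For any line of NQ and WQ servers and any stream $k$, the following are tame, with bounds that depend only on $N$:*

*(i) the number of stream-$k$ packets that leave server $n\ge1$ during a fixed interval of length $\sqrt n$;*

*(ii) $(\Phi_{n,n+\ell}(t)-t-\ell)_+/\sqrt n$, for $1\le\ell\le n$ and fixed $t$.*

*Proof.* **Step 1: the free flow.** We first show that the number of values taken by $F_{a,a+d}$ on $[t,t+\sqrt d]$ is tame. Let $\nu_j$ be the number of gaps between the distinct images after $j$ servers. It is non-increasing, and $\nu_1$ is Poisson with mean $\sqrt d$.

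One server turns a gap $g$ into $g'=(g-e+e')\mathbf 1\{e<g\}$, where $e,e'$ are independent unit exponentials. Integration gives
$$\mathbb Eg'^2=g^2+2\,\mathbb P(g'>0).$$
Sum this over gaps and servers, and put $H=F_{a,a+d}(t+\sqrt d)-F_{a,a+d}(t)$. Conditionally on level $a+j$, the mean of $\sum_{i=j}^d\nu_i$ is then at most that of $\nu_1+H^2/2$. Garsia's lemma and (1) give $d\|\nu_d\|_p\le C_pd$, as required.

We now argue by induction on $k$, assuming (i) for the high streams. Then w.o.p. a fixed interval of length $O(R\sqrt n)$ contains at most $R^{3/2}$ high packets at level $n$. We may take $R$ to be large.

**Step 2: proof of (ii).** Put $b=n+\ell$ and $y_j=\Phi_{n,j}(t)$. Call a server *busy* when it holds a high packet or the probe. Set $s_b=y_b$. Going backward, let $s_{j-1}$ be the start of the busy period of server $j$ that is in progress just before $s_j$. Then $s_{j-1}\le y_{j-1}$, and $s_{j-1}$ is the arrival time of a high packet or of the probe.

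Let $u_j$ be the number of ticks of server $j$ in $(s_{j-1},s_j)$. Each of them carries a high packet. Let $c_j$ count the high packets at level $j$ during $[s_j,y_j]$, and let $o_j$ count those that overtake the probe at server $j$. Departures cannot exceed arrivals, so
$$u_j+c_j\le c_{j-1}+o_j.$$
An overtaking packet passed level $n$ at a time $v>t$ with $F_{n,b}(v)\le y_b$. Summing over $j$, we find that $K=\sum_ju_j$ is at most the number of high packets that pass level $n$ at times $v\ge s_n$ with $F_{n,b}(v)\le y_b$.

The time $s_j$ is the $(u_j+1)$-th tick of server $j$ after $s_{j-1}$. By induction on $j$, it follows that $y_b\le Q(s_n,K)$. Here $Q(s,K)$ is the time at which $K+1$ packets, placed at level $n$ at time $s$, have all crossed an otherwise empty FCFS tandem driven by the ticks of servers $n+1,\dots,b$.

Let $Z=\max(y_b-t-\ell,\ t-s_n)/\sqrt n$ and $\rho=R^{3/4}/\sqrt n$. Suppose first that $\rho\le1/2$, and consider the event $R<Z\le2R$. On this event, (1) shows that w.o.p. the packets counted above lie in $[t-2R\sqrt n,\,t+3R\sqrt n]$, and so $K\le K_0:=\lfloor R^{3/2}\rfloor$. Also w.o.p. $y_b\ge t+\ell-R\sqrt n/2$, so that $y_b-s_n-\ell\ge R\sqrt n/2$. Rounding $s_n$ up to the grid $t+\sqrt n\,\mathbb Z$, we obtain
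$$Q(s,K_0)-s-\ell\ge(R/2-1)\sqrt n\tag{8}$$
for one of $O(R)$ fixed points $s$.

Delaying arrivals and adding earlier packets can only delay FCFS departures. By Reich's theorem, $Q(s,K_0)-s$ is thus stochastically at most a sum of $K_0$ independent exponentials of rate $\rho$, plus a sum of $\ell$ independent exponentials of rate $1-\rho$. Hence
$$\|(Q(s,K_0)-s-\ell)_+\|_p\le C_p\big(K_0/\rho+\rho\ell+\sqrt\ell\big)\le C_pR^{3/4}\sqrt n .$$
So w.o.p. (8) fails at all these points, and $Z\notin(R,2R]$.

Suppose next that $\rho>1/2$, and put $v=R/\sqrt n\ge R^{1/4}/2$. Server $j$ is not busy just after $N$ of its ticks with no intervening tick of server $j-1$. This pattern occurs in each unit interval with probability at least $c$, independently. Except with probability $Cn^2e^{-cv}$, it occurs at each server $n+1,\dots,b$ in every subinterval of $[t-3nv,t+3nv]$ of length $v$. Then all differences $y_j-y_{j-1}$ and $s_j-s_{j-1}$ are at most $v$, so $Z\le R$. Since $n\le4R^{3/2}$, this holds w.o.p.

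Summing over dyadic values of $R$ shows that $Z$ is tame, which proves (ii).

**Step 3: proof of (i).** Let $M$ count the stream-$k$ packets that leave server $b$ during $[t',t'+\sqrt b]$, and let $R$ be an integer. If $b\le16R^2$, counting ticks gives $M\le R^3$ w.o.p. Otherwise put $n=\lceil b/2\rceil$, $\ell=b-n$ and $t=t'-\ell$.

By (ii) and (1), w.o.p. the $M$ packets passed level $n$ during $[t-R\sqrt n,\,t+3R\sqrt n]$. So did every high packet that subsequently overtakes one of them, or lies between two of them, by level $b$. W.o.p. there are at most $R^2$ such high packets, and hence at most $MR^2$ overtakings.

Among servers $n+1,\dots,b$, fix $2R^2$ disjoint groups of $d=\lfloor\ell/(2R^2)\rfloor$ consecutive servers. In some group, say $a+1,\dots,a+d$, at most $M/2$ of the packets are overtaken.

Take two consecutive packets among the $M$, which pass level $a$ at times $y<y'$. Suppose that no high packet lies between them there, and that the second is not overtaken in this group. Since both reach level $b$, the second enters each server after the first has left. It therefore meets no high packet in the group and follows the free flow. This implies $F_{a,a+d}(y)<F_{a,a+d}(y')$. At least $M/2-R^2-1$ consecutive pairs have this property.

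By (1), w.o.p. the $M$ packets enter each group within a fixed interval of length $5R\sqrt n$. This interval is covered by $O(R^2)$ intervals of length $\sqrt d$. By Step 1, w.o.p. it has at most $R^3$ free images, for all groups at once. Thus $M\le2(R^3+R^2+1)$ w.o.p., so $M$ is tame. ∎

We can now determine what the discipline of [4] achieves on a line.

**Theorem 3.** *(a) If all servers are WQ, then for every $k\ge2$,*
$$L+c\sqrt L\le\overline\Delta_k\le L+C_N\sqrt L+2\overline\Delta_k^{(1)}.$$
*Here $\overline\Delta_k^{(1)}$ is the average age at the output of the first server, $C_N$ depends only on $N$, and $c$ also depends on the arrival rates.*

*(b) If at most $m$ servers are WQ, in any positions, and all others are NQ, then*
$$\overline\Delta_2\ge L+c\,\frac{L^{3/2}}{m+1}.$$

*Proof.* (a) The lower bound is Proposition 2. For the upper bound, divide the line at levels $1,2,4,\dots$, and give the part that starts at level $2^i$ a slack of $R(2^iL)^{1/4}$. The slacks sum to $O(R\sqrt L)$. Monotonicity and Proposition 5(ii) give
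$$\mathbb P\big(\Phi_{1,L}(t)>t+L+v\big)\le C_NL/v^2 .$$
On a WQ line, a packet is lost only when a fresher one replaces it. So $\Delta_k(0)>L+2v$ implies either that $\Phi_{1,L}(-L-v)>0$, or that the age at level 1 at time $-L-v$ exceeds $v$. Integrating over $v$ proves (a).

(b) We may assume $m\ge1$. Let $\vartheta(n)$ be the rate of stream 2 at level $n$, which is non-increasing in $n$, and let
$$K=\max_{1\le n\le L}\vartheta(n)\,n^{3/2}/m.$$
By Proposition 2, it is enough to show that $K\le C$. Proposition 5(i) handles $n\le16m$, so fix $n>16m$.

Say that a stream-2 packet *meets* stream 1 when it shares a server with a packet of that stream. For $n'\in(n/2,n]$, we classify the stream-2 packets that reach level $n'$ by their last meeting. Those with no meeting after level $m$ use clean clusters of $F_{m,n'}$. By (6), their rate is at most $Cmn^{-3/2}$.

Any other packet has its last meeting at a WQ server $j\in(\nu,2\nu]$, where $\nu=2^im<n$. Suppose it leaves this server at time $y$, between consecutive stream-1 departures $x<z$. Put $A=y-x$ and $G=z-x$. To avoid further meetings it needs the event $\mathcal E$ for $F_{j,n'}$.

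By Proposition 1, this event has conditional probability at most $C(1+A)/\sqrt{n'-j+1}$, and at most $CAG^2n^{-3/2}$ when $\nu\le n/8$. Average over $n'\in(n/2,n]$, using the first bound when $\nu>n/8$. In either case the result is at most $C(1+A)(G^2+\nu)n^{-3/2}$.

Take the stream-2 packets that pass level $\nu$ during $[t,t+\sqrt\nu]$. Let $V_\nu$ be the sum of $(1+A)(G^2+\nu)$ over all their departures from servers in $(\nu,\min(2\nu,L)]$ at which they met stream 1. Then
$$\vartheta(n)\le Cn^{-3/2}\Big(m+\sum_\nu\nu^{-1/2}\,\mathbb EV_\nu\Big).\tag{9}$$
We show below that $V_\nu/(\nu\sqrt m)$ is tame. Also $\mathbb P(V_\nu>0)\le\sqrt\nu\,\vartheta(\nu)\le Km/\nu$. Hölder's inequality then gives
$$\nu^{-1/2}\,\mathbb EV_\nu\le C\sqrt{\nu m}\,(Km/\nu)^{3/4}=CK^{3/4}m\,2^{-i/4}.$$
With (9), this yields $K\le C(1+K^{3/4})$, and hence $K\le C$.

It remains to prove the tameness. W.o.p., stream 1 generates a packet in each of the intervals $t-\nu+[-3R\sqrt\nu,-2R\sqrt\nu]$ and $t-\nu+[4R\sqrt\nu,5R\sqrt\nu]$. By (1) and Proposition 5(ii), w.o.p. the free paths of these two packets enclose our stream-2 packets at all the levels considered, and remain within $CR\sqrt\nu$ of each other. So the largest $G/\sqrt\nu$ is tame. By Proposition 5(i), the number $X$ of our packets and the number $Z$ of stream-1 packets that overtake them are tame too.

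Split each packet's journey into at most $Z+1$ *episodes*, ending an episode at every server where the packet is overtaken. Let $\zeta$ be the sum of $1+A$ over the meetings of one episode. We claim that $\zeta/\sqrt m$ is tame.

At a meeting, $A$ is at most the service time that the packet receives at that server. Given the previous level, this time is dominated by a unit exponential. There are at most $m$ WQ servers, so the largest term of $\zeta$ has $L^p$ norm at most $C_p\sqrt m$. This covers the meeting that ends the episode.

Before the episode ends, the distance $A_j$ to the stream-1 packet ahead satisfies
$$A_j=(A_{j-1}-e_j)_++e_j',$$
with independent unit exponentials $e_j,e_j'$. A meeting occurs when $e_j>A_{j-1}$, and then $A_j=e_j'$. Continue this recursion beyond the end of the episode, which can only add terms.

Given the recursion up to level $j_0$, a meeting at $j>j_0$ requires $j-j_0-1$ backward partial sums of the symmetric variables $e'_{l-1}-e_l$ to be non-positive. By Sparre Andersen's theorem, its probability is at most $(j-j_0)^{-1/2}$. Summing over at most $m$ WQ servers, the expected future contribution to $\zeta$ is at most $4\sqrt m$. Garsia's lemma proves the claim.

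Finally, index the episodes by packet $u$ and rank $v$. Then
$$\Big\|\sum_{u\le X,\ v\le Z+1}\zeta_{u,v}\Big\|_p\le\sum_{u,v\ge1}\mathbb P(X\ge u,\,Z+1\ge v)^{1/(2p)}\,\|\zeta_{u,v}\|_{2p}\le C_p\sqrt m .$$
Together with the bound on $G$, this shows that $V_\nu/(\nu\sqrt m)$ is tame. ∎

We finish with the comparison made in [4]. Let $\overline\Delta^{WQ}$ and $\overline\Delta^{NQ}$ be the total age $\sum_k\overline\Delta_k$ when all servers are WQ and NQ, respectively.

**Corollary 1.** *Let all streams have the same rate $\lambda\ge1$. With constants that depend only on $N$,*
$$\overline\Delta^{WQ}\asymp L+\lambda^{N-1},\qquad\overline\Delta^{NQ}\asymp\lambda^2L^{3/2}.$$
*Hence the following holds for all sufficiently large $L$. If $N\le3$, buffering is better for every $\lambda\ge1$. If $N\ge4$, buffering is better for $1\le\lambda\le cL^{3/(2N-6)}$ and worse for $\lambda\ge CL^{3/(2N-6)}$.*

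*Proof.* A stationary stream delivered at rate $\theta$ has average age at least $1/(2\theta)$. With (6), this gives the NQ lower bound. For the NQ upper bound, the proof of Proposition 3 applies with $a=0$, $s=\varepsilon/\lambda$ and $D=\lambda^2b^{3/2}$, and its constants are then independent of $\lambda$.

By [4, Proposition 1], the first WQ server holds no packet of streams $1,\dots,N-1$ with probability
$$\Big(\sum_{j=0}^{N-1}\frac{(N-1)!\,\lambda^j}{(N-1-j)!}\Big)^{-1}\le\lambda^{-(N-1)}.$$
This bounds the rate of stream $N$. Together with $\overline\Delta_1\ge L$, it gives the WQ lower bound.

For the WQ upper bound, group the past ticks of server 1 into blocks of $k$. With probability $(1+\Lambda_{k-1})^{-(k-1)}$, no high packet arrives between the first and last tick of a block. The last tick is then available to stream $k$. Wald's identity gives
$$\overline\Delta_k^{(1)}\le1/\lambda+k(1+\Lambda_{k-1})^{k-1},$$
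and Theorem 3(a) completes the proof. ∎

## IV. Numerical Results

The values below are evaluations of the formulas above. Table I shows the mean time between deliveries of stream 2 on a bufferless line with $\lambda_1=\lambda_2=1$. The $L^{3/2}$ law for this quantity is already accurate after a few hops. At ten hops, stream 1 has average age 11, while stream 2 is delivered only once every 150 time units on average.

**Table I. Mean inter-delivery time of stream 2 without buffers**

| $L$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Exact, from (5) | 6.0 | 14.4 | 38.5 | 149.9 |
| Asymptotic, from (6) | 4.7 | 13.4 | 37.8 | 149.5 |

Table II evaluates Theorem 2(c). These entries describe the limit $L\to\infty$ and are not predictions for short lines.

**Table II. Optimal use of $m$ relays for two streams**

| $m$ | $\alpha_m$ | $\kappa_m$ | Orders of the optimal positions |
|---|---|---|---|
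| 0 | $3/2$ | 3.54 | none |
| 1 | $9/10$ | 6.95 | $L^{3/5}$ |
| 2 | $27/38$ | 10.09 | $L^{9/19},\ L^{15/19}$ |
| 3 | $81/130$ | 12.88 | $L^{27/65},\ L^{45/65},\ L^{57/65}$ |

The positions reflect a trade-off. A relay far from the sources is hard for stream 2 to reach. However, stream 1 has thinned itself out by then, so the copies sent by the relay are more likely to survive.

## V. Conclusion

We have determined how many servers of an exponential line need a buffer when prioritized Poisson streams have fixed rates and the top stream preempts the others everywhere. Discarding at every server makes the lower ages grow like $L^{3/2}$. With $m$ relays, their optimal excess over $L$ has order $L^{\alpha_m}$, which reaches the best possible order $\sqrt L$ after about $\log_{3/2}\ln L$ relays. Waiting rooms that only resume service reach that order when installed everywhere, and cannot reach it with $o(L)$ of them.

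Three points remain open. We have not tracked the dependence of the constants $c,C$ on $N$. The exact constant with relays is proved only for two streams. Finally, we have shown Theorem 3(b) to be tight at $m=0$ and $m=L$, but not in between.
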